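# Reserve Thresholds under Validator Foresight: A Tight Worst-Case Horizon and a Forced Two-Validator Cartel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penna and Schneider compute the reserve that a proof-of-stake protocol needs when validators are myopic, and show that none is needed once demand reaches a fee-only region. We determine how much foresight these conclusions tolerate in the worst case. Let $\rho$ be the payout rate of the reserve. If price and demand stay in a compact range and the initial payout is bounded, every subgame-perfect equilibrium is close to myopic during the last $\log_2\ln(1/\rho)-O(1)$ dates. An example shows that this horizon is tight up to the additive constant.

In the example, validators are patient, costs are small, and demand is constant and inside the fee-only region. The price is also constant, except that it rises at the last date with probability $\varepsilon$. For $\varepsilon=0$ the unique equilibrium is always secure. For $\varepsilon>0$, two validators and a suitable initial reserve, *every* pure Markov perfect equilibrium behaves as a cartel. It is secure at only $O(\log\log(1/\varepsilon\rho))$ dates of a horizon that can be of order $1/\rho$. For any number $N$ of validators, we construct a pure Markov perfect equilibrium that lowers security from about $N/(N+1)$ to about $1/2$. Beyond the doubly logarithmic horizon, no symmetric pure Markov perfect equilibrium of the example is described by reserve thresholds.

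## 1 Introduction

Penna and Schneider [13] model a blockchain whose validators share transaction fees and a payout from a token reserve. For myopic validators they obtain a simple test: the chain is secure exactly when the reserve is at least an explicit function of price and demand. This threshold is zero in the *fee-only region* of high demand, whatever the price.

They also consider validators who anticipate their own effect on the reserve. They show that a threshold still exists, provided there is a pure symmetric Markov perfect equilibrium with differentiable values in which participation increases with the reserve. When no fees enter the reserve, forward-looking and myopic play coincide. One might therefore expect foresight to be a small correction whenever current actions barely affect future payouts. We ask:

> *For how many dates of foresight does the myopic reserve threshold remain approximately valid, and what can equilibrium force beyond that horizon?*

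The horizon turns out to be doubly logarithmic. The capacity bound puts a convex kink in the validators' final payoff. One date earlier, a validator gains by withholding a tiny amount $y$ of blockspace, because this raises fee revenue and moves the reserve past the kink. Withholding costs that validator about $y^2$, but it gives its rivals a gain of order $y$. Some validator's value therefore jumps by order $y$ at a critical reserve level. Another date earlier, that validator is willing to withhold about $\sqrt y$ to reach the jump. Each step is a unilateral incentive, so the argument does not depend on which equilibrium is selected.

#### Our Contribution

1. For price and demand in a compact range and a bounded initial payout, every subgame-perfect equilibrium is within $O(\rho^{2^{-k}})$ of myopic play when $k$ dates remain (Theorem 2).
2. We give an instance that never leaves the fee-only region and in which a final price rise of probability $\varepsilon>0$ forces a cartel. This holds for two validators with discount factor at least $0.95$, from an explicit interval of initial reserves, in every pure Markov perfect equilibrium, symmetric or not (Theorem 6).
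3. For every $N$ and discount factor at least $N/(N+1)$, we construct a symmetric pure Markov perfect equilibrium of the instance with the same cartel behavior (Theorem 7).
4. In every symmetric pure Markov perfect equilibrium of the instance, a larger reserve destroys security at some state within $\log_2\ln(1/\varepsilon\rho)+O(1)$ dates of the end, provided the game is that long (Theorem 8). This is tight up to the additive constant (Proposition 5).

#### Related Literature

Three lines of work are relevant. The first concerns cooperation over a finite horizon, which can be sustained by multiple stage equilibria [3] or by approximate optimization [14]. The closest paper is Conlon's [7], which shows that in smooth games a minute optimization error supports cooperation until very near the end. The idea of compounding first-order benefits against second-order costs is taken from that work. Aumann and Sorin [2] force cooperation in all pure equilibria, for common-interest games perturbed by bounded-recall types.

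The second concerns discontinuous Markov equilibria. A resource stock can act as a trigger [8], and jumps in value functions propagate in models of time-inconsistent saving [5, 10]. Our existence proof adapts the semicontinuity and monotonicity method of [4, 11]. It also uses the device of letting a Cournot firm choose total output [1].

The third concerns blockchain incentives. Recent papers study reward schedules that fund a reserve [15], fee control around a vault [12], and validator coordination through smart contracts [6]. We know of no work that bounds the effect of foresight on the threshold of [13].

#### Contribution Relative to the Literature

The results of [3, 7, 14] make cooperation *possible* through history-dependent strategies, and repeated static play remains an equilibrium. In Theorem 6 validators optimize exactly, have no private information, and face a stage game with a unique equilibrium. Collusion is nevertheless *unavoidable* in pure Markov strategies. For the model of [13], it follows that the hypotheses of its dynamic threshold result (Proposition 27 there) can fail in every equilibrium, even when the payout rate is arbitrarily small.

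## 2 Model

### 2.1 Stage Game and Reserve

We use the continuous-state model of [13], writing $P,\xi,\beta$ for its *Price*, *FeeMax* and *Sec*. There are $N\ge2$ validators, and we put $q=(N-1)/N$. The token price $P_t>0$ and the demand level $\xi_t>0$ are exogenous. Validator $i$ supplies $a_i\in[0,\xi_t/(N\beta)]$, and security is the total $s=\sum_i a_i$.

A share $\theta\in[0,1)$ of fees enters the reserve $R_t$, and a share $\rho\in(0,1)$ of the reserve is paid out. With payout $w=\rho P_tR_t$ and cost parameter $\kappa>0$,

$$u_i(a)=a_i\Big((1-\theta)(\xi_t-\beta s)+\frac ws\Big)-\frac\kappa2a_i^2,\qquad R_{t+1}=(1-\rho)R_t+\theta\,\frac{(\xi_t-\beta s)s}{P_t},$$

and $u_i(0)=0$.

The stage game has a unique symmetric equilibrium [13, Theorem 3]. Its total is the *myopic level* $s^*=\min\{\hat s,\xi_t/\beta\}$, where $\hat s=\hat s(w)$ is the positive root of

$$(1-\theta)\Big(\xi_t-\frac{N+1}N\beta s\Big)-\frac{\kappa s}N+\frac{qw}s=0. \tag{1}$$

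A date is *secure* if $s_t\ge\underline s$, for a given target $\underline s$. The myopic threshold is the least reserve with $s^*\ge\underline s$. The fee-only region is where this threshold is zero.

### 2.2 Forward-Looking Validators

Dates run from $0$ to $T\ge1$. Validators observe the history and maximize the expectation of $\sum_t\delta^tu_i$, where $\delta\in(0,1)$.

A *subgame-perfect equilibrium* (SPE) may be mixed and history dependent. In a *pure Markov perfect equilibrium* (pure MPE), each action is a function of the date and the current state, and it is optimal at every date and state. The equilibrium is *symmetric* if all validators use the same functions.

## 3 Short-Horizon Equilibrium Analysis

The stage game is stable under payoff perturbations, with a square-root loss. The proof uses the social concavity of Cournot and proportional-share games [9].

**Lemma 1 (Stage stability).** *Let $H$ be a $C^2$ function with $|H''|\le\kappa/(4N^2)$. Let $a^0$ be an equilibrium, with positive actions, of the game with payoffs $u_i(a)+H(s)$. If each payoff is perturbed by a measurable function bounded in absolute value by $\zeta$, then every mixed equilibrium of the perturbed game satisfies $\mathbb E\|a-a^0\|^2\le8N\zeta/\kappa$.*

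*Proof.* Put $f_i=u_i+H$ and $\Psi(a)=\sum_i[f_i(a_i^0,a_{-i})-f_i(a)]$. Each $u_i(a_i^0,a_{-i})$ is convex in $a$. For $a\ne0$,

$$-\sum_iu_i(a)=\frac\kappa2\|a\|^2-(1-\theta)(\xi-\beta s)s-w,$$

which is $\kappa$-strongly convex. The terms involving $H$ have a Hessian of norm at most $\kappa/2$.

We have $\Psi(a^0)=0$ and $\partial_j\Psi(a^0)=-\partial_jf_j(a^0)$, so $\nabla\Psi(a^0)\cdot(a-a^0)\ge0$. Hence $\Psi(a)\ge\frac\kappa4\|a-a^0\|^2$. This also holds at $a=0$, where $\Psi$ exceeds its limit by $w$. No validator gains by deviating to $a_i^0$, so $\mathbb E\Psi\le2N\zeta$. ∎

Applying the lemma once per date gives the positive result.

**Theorem 2 (Validity of the myopic threshold).** *Fix $N,\theta,\kappa,\beta,\delta$, a compact set $Z\subset(0,\infty)^2$ and an upper bound on $\rho R_0$. There is a constant $C$, independent of $\rho$ and $T$, with the following property. For every price-demand process with values in $Z$, every SPE and every history at date $T-k$,*

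$$\big(\mathbb E\,|s_{T-k}-s^*|^2\big)^{1/2}\le C\rho^{2^{-k}}.$$

*Here $s^*$ is the myopic level at the current state, and the expectation is over the current mixed actions.*

**Remark 3.** Fix a margin $\gamma\in(0,\underline s)$ and a pure SPE, and let $k\le\log_2\ln(1/\rho)-C(\gamma)$. Then meeting the myopic threshold for $\underline s+\gamma$ is sufficient for security at date $T-k$. Meeting the threshold for $\underline s-\gamma$ is necessary.

## 4 Security Failure in the Fee-Only Region

### 4.1 The Instance

Put

$$n=\frac N{N+1},\qquad\alpha=\frac1{N+1},\qquad\chi=n-\frac12\ \ge\frac\alpha2.$$

**Assumption 4 (A possible final price rise).** Fix $N\ge2$, $\theta\in(0,1)$ and $\delta\in[n,1)$. Let $\eta>0$ be sufficiently small in terms of $N$, and let $c_0>0$ be sufficiently small in terms of $N,\theta,\delta,\eta$.

- Demand and costs are $\xi_t=\beta=1/(1-\theta)$ and $\kappa=\eta$. The target is $\underline s=n-\alpha/(2N)$.
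- Put $K=2\eta$ and $\Lambda=(1+\eta)/((N-1)K)$. For $t<T$ the price is $P_t=1$. The last price is revealed at date $T$. It equals $\Lambda$ with probability $\varepsilon\in[0,1]$, and $1$ otherwise.
- The horizon satisfies $\rho T\le c_0$.
- At date $t$, the quantity $\rho R_t$ ranges over $I_t=\{w:|w-K|<\frac\eta8(1+t/T)\}$.

For small $c_0$, every action profile maps $I_t$ into $I_{t+1}$. The last item therefore constrains only the initial reserve and excludes no deviation.

Actions lie in $[0,1/N]$, and fee revenue is largest at $s=1/2$. With no reserve, the myopic level is $N/(N+1+\eta)>\underline s\ge7/12$. So every state is in the fee-only region, and myopic validators keep the chain secure at all dates.

From now on, constants in $O(\eta)$ depend only on $N$. The letters $c,C$ denote positive constants that may depend on $N,\theta,\delta,\eta$, but not on $\rho,\varepsilon,T,c_0$.

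Foresight causes no failure near the end of the game, and none at all without the price rise.

**Proposition 5 (Security near the end).** *Under Assumption 4, every SPE satisfies*

$$\big(\mathbb E\,|s_{T-k}-s^*|^2\big)^{1/2}\le C\big(\rho+(\varepsilon\rho)^{2^{-k-1}}\big)$$

*at every history of date $T-k$. If $\varepsilon>0$, every pure SPE is therefore secure whenever $k\le\log_2\ln(1/\varepsilon\rho)-C$. If $\varepsilon=0$, the SPE is unique, pure, and secure at all dates.*

### 4.2 Cartel Formation

For $\varepsilon>0$ define

$$\ell=\Big\lceil\log_2\ln\frac1{\varepsilon\rho}\Big\rceil+C_1,$$

where $C_1$ is a sufficiently large integer constant. Let $R^\dagger$ be the initial reserve from which playing $s_t=1/2$ at all dates leads to $\rho R_T=K$. A pure equilibrium is a *cartel* if

$$\sum_{t=0}^T\Big(s_t-\frac12\Big)^2\le2L\qquad\text{whenever}\quad R_0=R^\dagger+\frac{\theta L}{1-\theta}\quad\text{with } L\in[\ell,T]. \tag{2}$$

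These initial reserves all satisfy $\rho R_0\in I_0$. Since $\underline s-\frac12\ge\frac1{12}$, a cartel is secure at no more than $288L$ dates.

Our main result is that two validators cannot avoid this behavior.

**Theorem 6 (Forced cartel).** *Under Assumption 4, let $N=2$, $\delta\ge0.95$, $\varepsilon>0$ and $T\ge\ell$. Then every pure MPE is a cartel.*

For example, take $T=\lfloor c_0/\rho\rfloor$, $\varepsilon=e^{-T}$ and $L=\ell$. An event of probability $e^{-T}$ then reduces the number of secure dates from $T+1$ to $O(\log T)$.

The next theorem shows that Theorem 6 is not vacuous. It also shows that the loss approaches one half of the myopic level as $N$ grows.

**Theorem 7 (Existence).** *Under Assumption 4, a symmetric pure MPE exists. If $\varepsilon>0$ and $T\ge\ell$, it can be chosen to be a cartel.*

For every $N$, the threshold description fails in all symmetric pure equilibria.

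**Theorem 8 (No reserve threshold).** *Under Assumption 4, let $\varepsilon>0$ and $T\ge\ell$. Every symmetric pure MPE has a date $t\in[T-\ell,T-1]$ and reserves $R<R'$ such that $R$ is secure at date $t$ and $R'$ is not.*

**Remark 9.** Taking $\varepsilon=1$ in Theorem 8 shows that the horizon in Remark 3 is optimal up to an additive constant, even for deterministic prices. An expected price gain is not needed either. For $\varepsilon\le1/(2\Lambda)$, replace the low value of $P_T$ by $(1-\varepsilon\Lambda)/(1-\varepsilon)$, which makes the price a martingale. This only rescales the argument of the first term of $B_T$ below, and the proofs are unchanged.

## 5 Dynamics of the Critical Reserve

Assumption 4 holds throughout this section. We use $w=\rho R$ as the state and put $\lambda=\rho\theta/(1-\theta)$. The *successor* of $w$ under total $s$ is

$$\varphi(w,s)=(1-\rho)w+\lambda s(1-s)=(1-\rho)w+\frac\lambda4-\lambda\Big(s-\frac12\Big)^2.$$

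Before date $T$, a validator whose rivals supply $A$ and who brings the total to $s$ earns

$$\pi(s,A,w)=(s-A)\Big(1-s+\frac ws\Big)-\frac\kappa2(s-A)^2.$$

### 5.1 A Smooth Benchmark

Let $\hat U(w)=\pi(\hat s(w),q\hat s(w),w)$ be the stage equilibrium payoff with the capacity bound ignored. Put

$$B_T(w)=(1-\varepsilon)\hat U(w)+\varepsilon\hat U(\Lambda w).$$

By Lemma 1, play at date $T$ is myopic. By (1), capacity binds when the payout reaches $(1+\kappa)/(N-1)=\Lambda K$. Beyond that payout, the true payoff exceeds $\hat U$ by

$$\frac{\hat s(\hat s-1)}N+\frac{\kappa(\hat s^2-1)}{2N^2}\ge\frac{\hat s-1}N.$$

Each validator's expected date-$T$ payoff is therefore $B_T+e_T$, where

$$e_T(w)=0\ \text{ for }w\le K,\qquad c\varepsilon(w-K)\le e_T(w)\le C\varepsilon\ \text{ for }w\ge K. \tag{3}$$

The *benchmark* is the game with $e_T$ removed.

**Lemma 10 (Benchmark).** *For $t<T$ there are functions $\sigma_t,B_t$ on $I_t$, bounded by $C$ together with their first two derivatives, with the following properties. The payoff*

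$$g_t(s,A,w)=\pi(s,A,w)+\delta B_{t+1}(\varphi(w,s))$$

*is concave in a validator's own action, and Lemma 1 applies to it. The game with these payoffs has the unique equilibrium $a_i=\sigma_t(w)/N$, with value $B_t(w)$. Moreover, $\sigma_t=n+O(\eta)$ and $|\sigma_t-s^*|\le C\rho$. For $s\in[\frac14,1]$ and $A\in[0,1]$,*

$$g_t(s,A,w)=(s-A)(1-s)+b_t(w)+O(\eta) \tag{4}$$

*for some function $b_t$. The first two derivatives of the error in $(s,A)$ are also $O(\eta)$.*

Write $\sigma=\sigma_t(w)$ and suppress $t,w$. We have $\partial_sg(\sigma,q\sigma)=0$ and $\partial_Ag(\sigma,q\sigma)=-\alpha+O(\eta)$. For $0\le y\le\sigma-\frac12$, $s=\sigma-y$ and $d=qy$, Taylor's formula and (4) give

$$B-g(s,q\sigma)=(1+O(\eta))\,y^2, \tag{5}$$

$$g(\sigma-\tfrac d2,\,q\sigma-d)-B=(1+O(\eta))\big(\alpha d+\tfrac14d^2\big), \tag{6}$$

$$g(s,qs)-B\ge(1-O(\eta))\,\chi y/N, \tag{7}$$

$$\max_{s'\in[s,1]}g(s',qs)-g(s,qs)\le\big(\tfrac9{16}+O(\eta)\big)y^2. \tag{8}$$

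For (8), note that $\partial_sg(s,qs)=(2-q+O(\eta))y$ with $2-q\le\frac32$, and that $\partial_s^2g=-2+O(\eta)$. Equation (5) is the cost of withholding. Equation (6) is the gain from withholding by rivals.

### 5.2 The Frontier of an Equilibrium

Let $\varepsilon>0$ and fix any pure MPE, with totals $s_t(w)$ and values $V_{i,t}(w)$. Call $e_{i,t}=V_{i,t}-B_t$ the *excess* of validator $i$, with $e_{i,T}=e_T$. Define the *frontier* by $r_T=K$ and

$$r_t=\inf\{w\in I_t:\varphi(w,s_t(w))\ge r_{t+1}\}.$$

Since $0\le s(1-s)\le\frac14$, backward induction gives

$$(1-\rho)r_t\le r_{t+1}\le(1-\rho)r_t+\lambda/4,\qquad|r_t-K|\le C\rho T. \tag{9}$$

In particular, all states within $C\rho$ of $r_t$ belong to $I_t$.

Below the frontier, the kink has no effect.

**Lemma 11 (Play below the frontier).** *Suppose the equilibrium successor of $w$ at date $t$ is below $r_{t+1}$, as it is whenever $w<r_t$. Then every validator plays $\sigma_t(w)/N$ and has zero excess.*

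*Proof.* By induction from (3), all date-$(t+1)$ excesses vanish in a neighborhood of the successor. Each action is thus a local maximizer of the benchmark payoff, and hence a global one by concavity. Lemma 10 identifies the profile and its value. ∎

We measure withholding by the fraction $x\in[0,1]$ of the way from $\sigma_t$ to $1/2$:

$$S_t(w,x)=\sigma_t(w)-x\big(\sigma_t(w)-\tfrac12\big),\qquad\psi_t(w,x)=\varphi(w,S_t(w,x)).$$

The function $\psi_t$ is continuous and strictly increasing in both arguments. Let $x_t$ be the least $x\in[0,1]$ with $\psi_t(r_t,x)\ge r_{t+1}$, which exists by (9). The definitions give two facts.

- **(F1)** If $\psi_t(w,x)=r_{t+1}$ for some $w\ge r_t$, then $x_t\ge x$.
- **(F2)** If $x_t>0$, then $\psi_t(r_t,x_t)=r_{t+1}$. Moreover, there are states $w_j\ge r_t$ with $w_j\to r_t$ and $\limsup_j s_t(w_j)\le S_t(r_t,x_t)$.

For (F2), take $w_j$ in the set that defines $r_t$. Finally, define the *jump* at the frontier:

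$$h_t=\inf_{\zeta>0}\ \sup\{e_{i,t}(w):1\le i\le N,\ r_t\le w<r_t+\zeta\}.$$

### 5.3 Amplification

A jump at the next date forces withholding at the current one.

**Lemma 12 (Forced withholding).** *We have $x_{T-1}\ge c\varepsilon\rho$. There is also a constant $C_N$, depending only on $N$, with the following property. Suppose that $t<T-1$, $0<\chi x\le\alpha/2$ and*

$$(1+C_N\eta)\chi^2x^2<\delta h_{t+1}.$$

*Then every $w$ with $\psi_t(w,x)>r_{t+1}$ has equilibrium successor at least $r_{t+1}$, and $x_t\ge x$.*

*Proof.* Let $x>0$ be small, let $\psi_{T-1}(w,x)=K$, and put $X=\sigma_{T-1}(w)-\frac12$. From the benchmark profile at $w$, a validator who withholds $2xX$ moves the successor to $K+\lambda X^2x(2-3x)$. By (3) and (5), it gains at least $c\varepsilon\rho x-Cx^2$. This is positive when $x$ is a small multiple of $\varepsilon\rho$. So $w\ge r_{T-1}$ by Lemma 11, and (F1) gives the first claim.

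For the second claim, suppose the successor of $w$ is below $r_{t+1}$. Then play is the benchmark, and $\psi_t(w,0)<r_{t+1}<\psi_t(w,x)$. There are a validator $i$ and a state $\omega\in[r_{t+1},\psi_t(w,x))$ with $\delta e_{i,t+1}(\omega)>(1+C_N\eta)\chi^2x^2$. Validator $i$ reaches $\omega$ by withholding at most $(1+O(\eta))\chi x<\sigma_t(w)/N$. By (5) this deviation is profitable, a contradiction. Hence $r_t$ is at most the solution $w$ of $\psi_t(w,x)=r_{t+1}$, and (F1) applies. ∎

Conversely, withholding creates a jump that is linear in the amount withheld.

**Lemma 13 (Jump from withholding).** *Let $t<T$ and $x_t,\dots,x_{T-1}>0$. Suppose that $N=2$, or that the equilibrium is symmetric and every state at date $t$ is secure. Then*

$$h_t\ge(1-O(\eta))\Big(\alpha q\chi x_t+\frac{(q\chi x_t)^2}4\Big).$$

Together, the two lemmas yield recursions of the following form.

**Lemma 14 (Growth).** *Let $p_t\in(0,1]$ satisfy $p_{T-1}\ge c(\varepsilon\rho)^2$ and $p_t\ge\min\{1,p_{t+1}+c\sqrt{p_{t+1}}\}$. If $C_1$ is large enough in terms of $c$, then $p_t=1$ for $t\le T-\ell$.*

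*Proof.* We may assume $c\le1$. Then $p_t\ge c\sqrt{p_{t+1}}$, so $p_{T-1-j}\ge c^2p_{T-1}^{2^{-j}}$. This is at least $c^2/e$ once $2^j\ge\ln(1/p_{T-1})$. Each further step adds at least $c^2/2$ until the value $1$ is reached. ∎

If the frontier moves with maximal fee revenue, a path can stay above it only by collecting nearly maximal revenue.

**Lemma 15 (Revenue accounting).** *Let $\tau=T-\ell\ge0$. Suppose that $x_t=1$ for all $t<\tau$, and that every equilibrium path with $w_0>r_0$ has $w_\tau\ge r_\tau$. Then the equilibrium is a cartel.*

*Proof.* Define $m_t$ by $m_T=K$ and $m_{t+1}=(1-\rho)m_t+\lambda/4$, so that $m_0=\rho R^\dagger$. By (9), $r_t\ge m_t$. The two sequences obey the same recursion for $t<\tau$, so (9) also gives

$$r_0-m_0\le(1-\rho)^{-T}\ell\lambda/4<\ell\lambda.$$

The initial state in (2) is $w_0=m_0+L\lambda>r_0$. Therefore

$$0\le w_\tau-m_\tau=(1-\rho)^\tau L\lambda-\lambda\sum_{t<\tau}(1-\rho)^{\tau-1-t}\Big(s_t-\frac12\Big)^2.$$

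Hence the dates before $\tau$ contribute at most $L$ to the sum in (2). The other dates contribute at most $(\ell+1)/4\le L$. ∎

## 6 Conclusion and Future Work

For bounded states, the myopic reserve threshold extends approximately to forward-looking validators for $\log_2\ln(1/\rho)\pm O(1)$ dates in the worst case. Beyond that horizon, fee-only demand does not guarantee security, and more reserve can mean less security. The reserve records past fee revenue, and validators who care about its level can be driven to maximize that revenue by restricting supply.

Our lower bounds concern pure Markov strategies, small costs and a particular range of reserves. The full cartel is shown to be forced only for two validators. We do not know whether mixed Markov equilibria can avoid it. The example also keeps the price constant until the last date. Diffuse price noise at every date would smooth the jumps, and it remains open how much noise is needed to restore a threshold.

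## A Postponed Proofs

### A.1 Proof of Theorem 2

In this proof, constants depend on the data fixed in the theorem. The token inflow per date is at most $C$, so $\rho R_t\le C$ at every history. On this range, $s^*$ is bounded away from zero, and the stage equilibrium payoff $u^*$ is Lipschitz in the payout. Each $u_i$ is bounded, and it is Lipschitz near the stage equilibrium $a^*$. Hence $|u_i(a)-u^*|\le C\|a-a^*\|$ for all $a$.

Let $D_k$ be the supremum of $(\mathbb E\|a-a^*\|^2)^{1/2}$ over all histories at dates $T-k$ and later. Lemma 1 gives $D_0=0$.

Fix a history at a date $t\ge T-k$. Whatever is played from then on, $|R_{t+j}-(1-\rho)^jR_t|\le Cj$. So each validator's expected payoff at date $t+j$ is within $C(\rho j+D_{k-1})$ of the expectation of $u^*$ at reserve $(1-\rho)^jR_t$. That expectation does not depend on the actions at date $t$.

Sum over $j\ge1$ with weights $\delta^j$. Up to an additive constant, the continuation payoff is bounded by $C(\rho+D_{k-1})$. Lemma 1 with $H=0$ now gives $D_k^2\le C'(\rho+D_{k-1})$. By induction, $D_k\le\max\{1,2C'\}\,\rho^{2^{-k}}$. ∎

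### A.2 Proof of Lemma 10

We work with complex $w$ to obtain derivative bounds that are uniform in $T$. Let $\mathcal D_t$ be the open disc with center $K$ and radius $\frac\eta2(1+t/T)$. Let $\Delta$ be the disc $|s-n|\le\frac16$.

The root $\hat s(w)$ is holomorphic for $\operatorname{Re}w>0$, so $B_T$ is holomorphic on $\mathcal D_T$. Choose a constant $M_0$ that bounds $|B_T|$ on $\mathcal D_T$ and $|\pi(s,qs,w)|$ on $\Delta\times\mathcal D_T$. Put $M=M_0/(1-\delta)$.

Suppose that $B_{t+1}$ is holomorphic on $\mathcal D_{t+1}$, bounded by $M$, and real on the real axis. For $w\in\mathcal D_t$ and $s\in\Delta$,

$$|\varphi(w,s)-w|\le3\eta\rho+\lambda\le\frac\eta{4T}.$$

Cauchy's estimate then gives $|B_{t+1}'(\varphi(w,s))|\le4MT/\eta$. The symmetric first-order condition is

$$\Big[1-\frac sn\Big]+\Big[-\frac{\kappa s}N+\frac{qw}s+\delta\lambda(1-2s)B_{t+1}'(\varphi(w,s))\Big]=0. \tag{10}$$

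(The factor $1-2s$ comes from the marginal fee revenue $\xi-2\beta s$. This corrects the factor $\xi-\frac{N+1}N\beta s$ in [13, Proposition 25].)

For small $c_0$, the second bracket has modulus at most $8\eta$ on $\Delta$. The first has modulus at least $\frac16$ on $\partial\Delta$. By Rouché's theorem, (10) has exactly one root $\sigma_t(w)$ in $\Delta$, and it is simple. The root is therefore holomorphic in $w$ and real for real $w$, and it lies within $8\eta$ of $n$. Set $B_t(w)=g_t(\sigma_t,q\sigma_t,w)$. Then $|B_t|\le M_0+\delta M=M$, which continues the induction.

Each $I_t$ is at distance at least $\eta/4$ from $\partial\mathcal D_t$, so Cauchy's estimate gives the stated derivative bounds. Consequently $H(s)=\delta B_{t+1}(\varphi(w,s))$ satisfies $|H'|,|H''|\le C\rho$ on $[0,1]$. This gives (4), the hypothesis on $H$ in Lemma 1, and concavity in the own action. When $A=0$, the convention $u_i(0)=0$ only lowers the payoff at an endpoint, which preserves concavity.

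Thus (10) defines an equilibrium, and Lemma 1 with $\zeta=0$ shows that it is unique. Finally, (10) differs from (1) by at most $C\rho$, and the left side of (1) has derivative at most $-1$. Since $s^*=\hat s$ on $I_t$, we get $|\sigma_t-s^*|\le C\rho$. ∎

### A.3 Proof of Proposition 5

Let $E_t$ be the supremum, over validators and date-$t$ histories, of the absolute difference between the SPE value and $B_t$. At date $T$ we take the expectation over the last price, so $E_T\le C\varepsilon$ by (3).

By Lemmas 1 and 10, date-$t$ play is within $C\sqrt{E_{t+1}}$ of the benchmark in root mean square. As in A.1, it follows that $E_t\le C\sqrt{E_{t+1}}+E_{t+1}$. Values are bounded, so $E_t\le C\sqrt{E_{t+1}}$.

By induction, play at date $T-k<T$ is within $C\varepsilon^{2^{-k}}$ of the benchmark. It is therefore within $C(\rho+\varepsilon^{2^{-k}})$ of myopic play. Combining this with Theorem 2 and $\min\{\varepsilon,\rho\}\le\sqrt{\varepsilon\rho}$ gives the bound.

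If $\varepsilon=0$, the benchmark is an SPE, and the same argument shows that there is no other. The security claims hold because $s^*-\underline s\ge c$. ∎

### A.4 Proof of Lemma 13

Put $\sigma=\sigma_t(r_t)$, $d=q(\sigma-\frac12)x_t$ and $s_1=\sigma-d/2$. Since $d=(1+O(\eta))q\chi x_t$, it suffices to prove

$$h_t\ge(1-O(\eta))\big(\alpha d+\tfrac14d^2\big). \tag{11}$$

Take states $w_j$ as in (F2). At each of them, choose a validator with the largest action. After passing to a subsequence, this is always the same validator $i$, and its rivals' supply converges to a limit $A\le qS_t(r_t,x_t)=q\sigma-d$.

We have $s_1>S_t(r_t,x_t)\ge\frac12$. So for large $j$, the totals $s_1$ and $1-s_1$ both lead from $w_j$ to a successor below $r_{t+1}$, where all excesses vanish. We bound the value of validator $i$ from below by the payoff of a deviation.

*Case 1: $A+1/N>s_1$.* For large $j$, validator $i$ can bring the total to $s_1$. By (4), $g_t(s_1,\cdot,r_t)$ is decreasing. Hence

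$$h_t\ge g_t(s_1,q\sigma-d,r_t)-B_t(r_t),$$

and (6) gives (11). If the equilibrium is symmetric and secure at date $t$, this is the only case, because

$$A+\frac1N\ge q\underline s+\frac1N\ge n+\frac\alpha{2N}>\sigma.$$

*Case 2: $N=2$ and $A=s_1-\frac12-\mu$ with $\mu\ge0$.* Here $s_1=\frac23-\frac d2+O(\eta)$ and $d\le\frac1{12}+O(\eta)$. Since $A<1-s_1\le\frac12$, validator $i$ can bring the total to $1-s_1$. By (4),

$$h_t\ge(1-s_1-A)s_1-\frac19-O(\eta)\ge\frac{7d}{12}-\frac{d^2}2+\frac\mu2-O(\eta)\ge\frac d3+\frac{d^2}4+\frac{d+\mu}6-O(\eta).$$

This proves (11) unless $d+\mu=O(\eta)$. In that remaining case $A=\frac16+O(\eta)$, and we use the bound

$$e_{i,t+1}(\omega)\ge-\frac7{144}-O(\eta)\qquad\text{for all }\omega\le r_{t+1}+\frac\lambda{100}. \tag{12}$$

If $t+1=T$, then (12) follows from (3). Otherwise $x_{t+1}>0$ gives $r_{t+2}\ge(1-\rho)r_{t+1}+\lambda(\frac29-O(\eta))$. So every total with $s(1-s)\le0.21$ leads from $\omega$ to a successor below $r_{t+2}$. Against a rival action $A'$, validator $i$ can choose the total

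- $\frac34$ if $A'\ge\frac14$,
- $\frac7{10}$ if $\frac15\le A'<\frac14$,
- $\frac3{10}$ if $A'<\frac15$.

In each case $(s-A')(1-s)\ge\frac1{16}$. Since $\frac1{16}-\frac19=-\frac7{144}$, (4) gives (12).

Now let validator $i$ supply $\frac12$ at $w_j$, for large $j$. The total is $\frac23+O(\eta)$. The successor is thus at most $\psi_t(r_t,0)+O(\eta)\lambda\le r_{t+1}+\lambda/100$. By (4) and (12),

$$h_t\ge\frac16-\frac19-\frac7{144}-O(\eta)=\frac1{144}-O(\eta).$$

Since $d=O(\eta)$, this proves (11). ∎

### A.5 Proof of Theorem 6

*Step 1: the frontier moves with maximal revenue.* For $N=2$ we have $\alpha=\frac13$, $q=\frac12$ and $\chi=\alpha/2$. Lemma 13 reads $h_t\ge(1-O(\eta))\chi^2(x_t+x_t^2/16)$, and Lemma 12 allows every $x\le1$. Since $\delta\ge0.95$, backward induction shows that all $x_t$ are positive and that

$$x_t^2\ge\min\Big\{1,\ 0.945\Big(x_{t+1}+\frac{x_{t+1}^2}{16}\Big)\Big\}\ge\min\{1,\ x_{t+1}^2+0.004\,x_{t+1}\}.$$

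Lemma 14 with $p_t=x_t^2$ gives $x_t=1$ for all $t\le\tau=T-\ell$. Because $0.945\cdot\frac{17}{16}>1$, the hypothesis of Lemma 12 holds with $x=1$ at every $t<\tau$.

*Step 2: the path cannot cross the frontier.* Let $w_0>r_0$. Suppose that $w_t\ge r_t$ and $w_{t+1}<r_{t+1}$ for some $t<\tau$. Lemma 12 with $x=1$ rules out $w_t>r_t$. So $w_t=r_t$ and $t\ge1$. By Lemma 11, all date-$t$ excesses vanish at $r_t$ and below. Consider the total $s$ played at date $t-1$.

If $s=\frac12$, every feasible successor of $w_{t-1}$ is at most $r_t$. The game at date $t-1$ is then the benchmark game. Its equilibrium total is not $\frac12$, a contradiction.

If $s\ne\frac12$, either validator can move the total toward $\frac12$. Indeed, both actions are positive when $s>\frac12$, and both are below capacity when $s<\frac12$. So either validator can reach any state just above $r_t$, with an arbitrarily small loss of benchmark payoff. Since $h_t>0$, there are such states arbitrarily close to $r_t$ at which some validator has excess at least $h_t/2$. That validator has a profitable deviation, again a contradiction.

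Hence $w_\tau\ge r_\tau$, and Lemma 15 applies. ∎

### A.6 Proof of Theorem 7

We construct, by backward induction, a common value function that is bounded, upper semicontinuous and right-continuous. The function $V_T=B_T+e_T$ is continuous.

Given $V=V_{t+1}$, define for $s,s'\in[\frac12,1]$

$$Q_w(s',s)=\pi(s',qs,w)+\delta V(\varphi(w,s')).$$

This is the payoff from moving the total from $s$ to $s'$, with the bounds on the deviator's own action ignored. On this range,

$$\partial_s\partial_A\pi=1+\kappa+\frac w{s^2}>0,\qquad\partial_A\pi\le\kappa-w<0. \tag{13}$$

Call $s$ *enforceable at $w$* if $Q_w(s',s)\le Q_w(s,s)$ for all $s'\in[s,1]$. The total $1$ is always enforceable.

*Step 1: enforceability is closed.* Let $(w_j,s_j)\to(w,s)$, with $s_j$ enforceable at $w_j$. For $s'\in(s,1)$ and large $j$, the successor $\varphi(w,s')$ is reached from $w_j$ by a total $s_j'>s_j$, and $s'_j\to s'$. By upper semicontinuity of $V$,

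$$Q_w(s',s)=\lim Q_{w_j}(s_j',s_j)\le\limsup Q_{w_j}(s_j,s_j)\le Q_w(s,s).$$

Right-continuity of $V$ extends this to $s'=1$. Hence there is a least enforceable total $s_t(w)$, and it is lower semicontinuous in $w$. Put $V_t(w)=Q_w(s_t(w),s_t(w))$.

*Step 2: this total is an equilibrium.* Write $s=s_t(w)$, and let $s''$ maximize the upper semicontinuous function $Q_w(\cdot,s)$. Suppose $Q_w(s'',s)>Q_w(s,s)$. Then $s''<s$, and for $s'\ge s''$, (13) gives

$$Q_w(s',s'')-Q_w(s'',s'')\le Q_w(s',s)-Q_w(s'',s)\le0.$$

So $s''$ is enforceable, contradicting minimality. Thus $s$ maximizes $Q_w(\cdot,s)$ on $[\frac12,1]$.

A feasible total $\frac12-z$ with $z>0$ has the same successor as $\frac12+z$. With $A=qs\ge\frac14$,

$$\pi(\tfrac12+z,A,w)-\pi(\tfrac12-z,A,w)\ge2z\big(A-\kappa(\tfrac12-A)\big)\ge0.$$

So no feasible deviation from $a_i=s/N$ is profitable. The second inequality in (13) also yields

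$$V_t(w)\ge Q_w(s',s_t(w))\ge Q_w(s',s')\qquad\text{for all }s'\ge s_t(w). \tag{14}$$

*Step 3: upper semicontinuity.* Let $w_j\to w$, and pass to a subsequence with $s_t(w_j)\to s$. Then $s\ge s_t(w)$ by Step 1. By (14), $\limsup V_t(w_j)\le Q_w(s,s)\le V_t(w)$.

*Step 4: right-continuity.* Let $w_j\downarrow w$. By Step 3, it suffices to show $\liminf V_t(w_j)\ge V_t(w)$. If $s_t(w)=1$, then (14) and right-continuity of $V$ give $V_t(w_j)\ge Q_{w_j}(1,1)\to V_t(w)$.

Otherwise let $\omega=\varphi(w,s_t(w))$. For large $j$, let $s_j\in[\frac12,1]$ be the total that leads from $w_j$ to $\omega$. We claim that $s_j$ is enforceable at $w_j$. Given the claim, (14) yields $V_t(w_j)\ge Q_{w_j}(s_j,s_j)\to V_t(w)$.

To prove the claim, fix a successor $\omega'<\omega$ that is reachable from $w_j$. From each $v\in[w,w_j]$, the successors $\omega$ and $\omega'$ are reached by totals $s=\frac12+z$ and $s'=\frac12+z'$, where $0\le z<z'\le\frac12$. Let

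$$G(v)=\pi(s',qs,v)-\pi(s,qs,v).$$

For $v>w$ we have $z>0$ and $dz/dv=(1-\rho)/(2\lambda z)$, and likewise for $z'$. Differentiation gives

$$\frac{G'(v)}{s'-s}=\frac q{s'}-\frac{1-\rho}{2\lambda zz'}\Big[(1+\kappa)q(s-z')-\frac\kappa2+qv\,\frac{s+z'}{s'^2}\Big].$$

Since $s\ge z'$ and $s+z'\ge s'$, the bracket is at least $qv-\kappa/2\ge3\eta/8$. Thus $G'<0$ for small $c_0$. Enforceability at $w$ now gives

$$G(w_j)\le G(w)\le\delta\big(V(\omega)-V(\omega')\big),$$

which proves the claim. The induction is complete, so a symmetric pure MPE exists.

*Step 5: this equilibrium is a cartel.* Let $\varepsilon>0$ and $T\ge\ell$, and write $e_t$ for the common excess.

Suppose $\psi_t(w,x)=r_{t+1}$. Every total above $S_t(w,x)$ leads below $r_{t+1}$, where the excess is zero. By (8), $S_t(w,x)$ is therefore enforceable at $w$ whenever

$$\tfrac23\chi^2x^2\le\delta e_{t+1}(r_{t+1}). \tag{15}$$

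In that case $\frac12\le s_t(w)\le S_t(w,x)$, so the equilibrium successor of $w$ is at least $r_{t+1}$.

If $x_t>0$, then (F2) and lower semicontinuity give $s_t(r_t)\le S_t(r_t,x_t)$. By (14) and (7),

$$e_t(r_t)\ge\delta e_{t+1}(r_{t+1})+\frac{3\chi^2x_t}{4N}. \tag{16}$$

Put $p_t=\min\{1,\,3\delta e_t(r_t)/(2\chi^2)\}$. Lemma 12 and (16) give $p_{T-1}\ge c\varepsilon\rho$. For $t<T-1$, (15) and (F1) give $x_t\ge\sqrt{p_{t+1}}$. Since $\delta/N\ge1-\delta$, (16) yields

$$p_t\ge\min\Big\{1,\ \delta p_{t+1}+\frac{9\delta}{8N}\sqrt{p_{t+1}}\Big\}\ge\min\Big\{1,\ p_{t+1}+\frac\delta{8N}\sqrt{p_{t+1}}\Big\}.$$

By Lemma 14, $p_{t+1}=1$, and hence $x_t=1$, for all $t<\tau=T-\ell$.

Finally, let $t<\tau$ and $w\ge r_t$. If the successor of $w$ were below $r_{t+1}$, Lemma 11 and (9) would give $\psi_t(w,0)<r_{t+1}\le\psi_t(w,1)$. Then $\psi_t(w,x)=r_{t+1}$ for some $x\le1$, and (15) holds because $p_{t+1}=1$. So the successor is at least $r_{t+1}$, a contradiction. Paths that start above the frontier therefore stay at or above it through date $\tau$, and Lemma 15 applies. ∎

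### A.7 Proof of Theorem 8

Suppose that a symmetric pure MPE is secure at every state of every date in $[T-\ell,T-1]$. Then Lemmas 12 and 13 apply inductively at these dates. Since $\delta q\ge\frac{N-1}{N+1}\ge\frac13$, they give

$$(\chi x_t)^2\ge\min\{\alpha^2/4,\ 0.32\,\alpha\chi x_{t+1}\}.$$

Put $p_t=\min\{1,(\chi x_t/(0.3\alpha))^2\}$. Then

$$p_t\ge\min\{1,\tfrac{16}{15}\sqrt{p_{t+1}}\}\ge\min\{1,\ p_{t+1}+\tfrac1{15}\sqrt{p_{t+1}}\}.$$

By Lemma 14, $\chi x_{T-\ell}\ge0.3\alpha$. By (F2), some state at date $T-\ell$ has total at most $n-0.3\alpha+O(\eta)$. This is below $n-\alpha/4\le\underline s$, a contradiction.

So some state $w'$ is insecure at some date $t\in[T-\ell,T-1]$. By Lemma 11, every state $w<r_t$ has $s_t(w)=n+O(\eta)>\underline s$, and such states exist by (9). Hence $w<r_t\le w'$, and the reserves $R=w/\rho$ and $R'=w'/\rho$ are as required. ∎
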